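\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\uno}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\proofof}[1]{\vskip0.2in\noindent\textsc{Proof of #1.}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{The span of principal points of an elliptical random element:\\ a subpolynomial bound and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$ principal points of a centered elliptical random element of a Hilbert space span the first $q$ eigenfunctions of its covariance operator, and Bali and Boente \cite{BB} showed that $q\le k-1$. We determine how far this bound can be lowered for a fixed element with finite second moments and covariance of infinite rank. For every such element, $q=k^{o(1)}$. Our main result is that no better general bound exists. For any square integrable radial law, the gaussian one included, and any sequence $\varepsilon_k\to0$, there is a covariance operator for which $q\ge k^{\varepsilon_k}$ for infinitely many $k$. Its eigenvalues can be taken to decay faster than any power. The same lower bound holds for a generic sequence of eigenvalues, in the sense of Baire. When the first $n\ge4$ eigenvalues are prescribed and positive, and the others add up to at most one, the worst--case growth exponent of $q$ lies between $2/(n+11)$ and $2/(n-3)$.
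\end{abstract}

\noindent{\em Key words and phrases:} Elliptical distributions, functional quantization, gaussian correlation inequalities, principal components, principal points.

\section{Introduction}

\subsection{Motivation}

A population of curves may be summarized by a few principal components or by a few representative curves. The $k$ representatives with the least mean squared error are the principal points of Flury \cite{Fl}, also known as an optimal quantizer. Under ellipticity the two summaries are linked, because the principal points span the subspace of the first $q$ principal components. This was proved by Tarpey, Li and Flury \cite{TLF} for random vectors, by Luschgy and Pag\`es \cite{LP02} and Tarpey and Kinateder \cite{TK} for gaussian processes, and by Bali and Boente \cite{BB} for elliptical elements of a separable Hilbert space.

The number $q$ tells how many components must be kept in order to compute the principal points exactly. Theorem 3.4 in \cite{BB}, which extends a result of \cite{Fl}, gives $q\le k-1$. Equality can occur, for instance for three points and a standard normal vector in the plane (Gou and Long \cite{GL}). We have found no other general upper bound in the literature. For gaussian processes whose eigenvalues vary regularly with index $-b<-1$, Luschgy and Pag\`es (\cite{LP05}, \cite{LP14}) obtained lower bounds of order $\log k$ and conjectured that $q\sim(2/b)\log k$. One may then ask whether $k-1$ can be replaced, for every fixed elliptical element, by $\log k$ or by some power of it.

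We show that it cannot, and we find what can be put in its place. For an element with finite second moments and covariance of infinite rank, $q$ is eventually smaller than every power of $k$. Conversely, any function that is eventually smaller than every power of $k$ is exceeded infinitely often by the dimension associated with some element, which may be chosen gaussian. The examples have long runs of equal eigenvalues, so they have no bearing on the conjecture about regularly varying spectra.

Section \ref{sec:ell} recalls the setting and states some conditions satisfied by principal points, together with two gaussian inequalities. Section \ref{sec:dim} contains the upper bound, the lower bound and the examples. Proofs are collected in the Appendix.

\section{Elliptical elements and their principal points}\label{sec:ell}

\subsection{Review of some known results}

Let $\cal H$ be a separable Hilbert space of infinite dimension. We consider elements
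\begin{equation}\label{model}
V=Z\,X,
\end{equation}
where $X$ is centered gaussian with covariance operator $\Gamma\ne0$, and $Z\ge0$ is independent of $X$ with $E(Z^2)=1$. We call the law of $Z$ the radial law. Such a $V$ is elliptical with covariance $\Gamma$. Conversely, every centered elliptical element with finite second moments and covariance of infinite rank has this form in distribution (Boente, Salibi\'an Barrera and Tyler \cite{BST}). Denote by $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of $\Gamma$, by $e_1,e_2,\dots$ orthonormal eigenfunctions, and write $x_r=\langle x,e_r\rangle$.

\begin{definition}
The points $y_1,\dots,y_k$ are principal points of $V$ if they minimize $E(\min_i\|V-y_i\|^2)$. The minimum is denoted $D(k)$. For $k\ge2$, we let $q_k^-$ and $q_k^+$ be the smallest and the largest dimension of the linear span of a set of $k$ principal points.
\end{definition}

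Given principal points, let ${\cal D}_i$ be the domain of attraction (Voronoi cell) of $y_i$, and put
$$p_i=P(V\in{\cal D}_i),\qquad d_i=\min_{j\ne i}\|y_i-y_j\|.$$
We will use the following facts.
\begin{itemize}
\item Principal points exist (Cuesta and Matr\'an \cite{CM}). Since the support of $V$ is infinite, $D(k)$ is strictly decreasing, the points are distinct and $p_i>0$.
\item They are self--consistent, that is, $E(V\mid V\in{\cal D}_i)=y_i$ (Lemma 3.1 in \cite{BB}).
\item If their span has dimension $q$, then $q\le k-1$, $\lambda_q>0$, and the eigenfunctions can be chosen so that the span is that of $e_1,\dots,e_q$ (Theorems 3.1, 3.3 and 3.4 in \cite{BB}).
\end{itemize}

\subsection{Conditions satisfied by principal points}

The first lemma compares the cost of deleting a point with the benefit of adding one. Comparisons of this kind are standard in quantization; see Graf, Luschgy and Pag\`es \cite{GLP}.

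\begin{lemma}\label{lem:exch}
Let $V$ be as in (\ref{model}) and $k\ge2$. Then,
\begin{enumerate}
\item[a)] $D(k-1)-D(k)\le4\tr\Gamma/(k-1)$;
\item[b)] any $k$ principal points satisfy $p_id_i^2\ge(EZ)^2\lambda_n\,k^{-1-2/n}/576$ for all $i$ and all $n\ge1$.
\end{enumerate}
\end{lemma}

Identify the span of the principal points with $\R^q$, and let $f_z$ be the $N(0,z^2\operatorname{diag}(\lambda_1,\dots,\lambda_q))$ density. For $j\ne i$, define a measure on the pairs $(z,x)$, with $z>0$ and $x$ in the common boundary of ${\cal D}_i$ and ${\cal D}_j$, by
$$\nu_{ij}(dz,dx)=P(Z\in dz)\,\frac{f_z(x)\,dS(x)}{\|y_i-y_j\|},$$
where $dS$ is surface measure. Put $\nu_i=\sum_{j\ne i}\nu_{ij}$ and $a_{ij}=\int z^2\,d\nu_{ij}$. The next lemma gives first and second order conditions for a minimum. The surface integrals in b) are those appearing in the Hessian of the $k$--means criterion in Pollard \cite{Po}.

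\begin{lemma}\label{lem:local}
Let $V$ be as in (\ref{model}). For any $k\ge2$ principal points and every $i$,
\begin{enumerate}
\item[a)] $\sum_{j\ne i}a_{ij}(y_{ir}-y_{jr})=p_i\,y_{ir}/\lambda_r$ for $1\le r\le q$;
\item[b)] $\int\langle x-y_i,e\rangle^2\,d\nu_i\le p_i$ for every unit vector $e\in\R^q$.
\end{enumerate}
\end{lemma}

\subsection{Two gaussian inequalities}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bPhi=1-\Phi$. In this subsection $G$ is standard normal in $\R^q$, the vectors $v_1,\dots,v_m\in\R^q$ have norm one, and $\xi_i=\langle G,v_i\rangle$.

Lemma \ref{lem:sidak} is a one--sided version of \v{S}id\'ak's inequality, and we do not claim it as new. An inequality of this type follows from the product inequality and the tilting argument in Mulgund \cite{Mu}, which rest on work of Milman, Nakamura and Tsuji; see also \cite{NT}. We include a short proof that adapts the comparison with an exponential function used by Szarek and Werner \cite{SW}.

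\begin{lemma}\label{lem:sidak}
If $u_i\ge2$ for all $i$, then $P(\xi_i\le u_i\ \forall i)\ge\prod_i\Phi\bigl(u_i-2\varphi(u_i)\bigr)$.
\end{lemma}

Thus, at high levels, no correlation structure makes the maximum much larger than independence does. The next result, on which our lower bound rests, measures what is lost when the vectors are confined to $q$ dimensions.

\begin{lemma}\label{lem:rank}
There is an absolute constant $C$ with the following property. Let $u\ge4$, $u_i\ge u$ for all $i$, and $\Lambda=\sum_i\bPhi(u_i)$. Then,
\begin{enumerate}
\item[a)] $P(\xi_i\le u_i\ \forall i)\ge e^{-\Lambda}-Cu\varphi(u)$;
\item[b)] if $1\le\Lambda\le2$, then $P(\xi_i\le u_i\ \forall i)\ge e^{-\Lambda}+\dfrac1{250\,q}-Cu\varphi(u)$.
\end{enumerate}
\end{lemma}

\section{The dimension of the span of principal points}\label{sec:dim}

We begin with the upper bound. It says that principal points do not use a component whose variance is too small.

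\begin{theorem}\label{teo:upper}
Let $V$ be as in (\ref{model}) and write $q=q_k^+$.
\begin{enumerate}
\item[a)] Let $n\ge4$ and $\lambda_n>0$. For $k\ge k_0$,
$$\lambda_q\ge\frac{\lambda_n}{20}\,k^{-2/(n-3)}\qquad\mbox{and}\qquad q\le20\,\frac{\tr\Gamma}{\lambda_n}\,k^{2/(n-3)},$$
where $k_0$ depends only on $n$, $EZ$ and a positive lower bound for $\lambda_n/\tr\Gamma$.
\item[b)] There is an absolute constant $c_0>0$ such that $\lambda_q\ge c_0\,\lambda_{\lceil\log k\rceil}$ for all large $k$.
\end{enumerate}
\end{theorem}

The following lower bound is the central result. A run of equal eigenvalues whose common value and whose length are small powers of $k$ is used in full, up to a logarithmic factor. No moment of $Z$ beyond the second is assumed.

\begin{theorem}\label{teo:lower}
Fix the radial law, an integer $n\ge1$ and $\lambda_1\ge\dots\ge\lambda_n>0$. There is $k_0$ such that the following holds for $k\ge k_0$. Let $V$ be as in (\ref{model}), with these first $n$ eigenvalues and with
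$$\lambda_{n+1}=\dots=\lambda_{n+N}=\theta,\qquad k^{-2/(n+11)}\le\theta\le1/N.$$
Then, whatever the remaining eigenvalues are, $q_k^-\ge N/(\log k)^5$.
\end{theorem}

The proof shows that confining the points to $q$ of the $N$ directions costs at least $\theta/q$, up to logarithmic factors. This is a negative power of $k$ relative to $D(k)$, so the first order asymptotics of $D(k)$ used in \cite{LP05} are not accurate enough to detect it. We compare the principal points instead with a copy of themselves in which the directions inside the eigenspace are drawn at random, in the manner of Shannon's random codes.

Together, the two theorems determine the worst--case exponent up to a factor that tends to one as $n\to\infty$.

\begin{corollary}\label{cor:exp}
Fix the radial law, $n\ge4$ and $\lambda_1\ge\dots\ge\lambda_n>0$. Let $Q_k$ be the supremum of $q_k^+$ over all $\Gamma$ with these first $n$ eigenvalues and $\sum_{r>n}\lambda_r\le1$. Then,
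$$\frac2{n+11}\le\liminf_{k\to\infty}\frac{\log Q_k}{\log k}\le\limsup_{k\to\infty}\frac{\log Q_k}{\log k}\le\frac2{n-3}.$$
\end{corollary}

We do not know the exact exponent for a given $n$.

\subsection{Resolution for a fixed element}

Let $\cal S$ be the set of nonincreasing, nonnegative, summable sequences. It is a complete metric space under the $\ell^1$ distance.

\begin{theorem}\label{teo:fixed}
Fix the radial law in (\ref{model}) and an orthonormal basis $\{e_r\}$ of $\cal H$, and consider covariance operators with these eigenfunctions.
\begin{enumerate}
\item[a)] For every $\Gamma$ of infinite rank, $\log q_k^+/\log k\to0$. Moreover, $\liminf_kq_k^+/\log k$ is at most an absolute constant.
\item[b)] For every sequence $\varepsilon_k\to0$ there is $\Gamma$ of infinite rank, with $\lambda_r=O(r^{-b})$ for all $b>0$, such that
\begin{equation}\label{often}
q_k^-\ge k^{\varepsilon_k}\quad\mbox{for infinitely many }k.
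\end{equation}
\item[c)] For every sequence $\varepsilon_k\to0$, the strictly positive sequences of eigenvalues for which (\ref{often}) holds contain a dense $G_\delta$ subset of $\cal S$.
\end{enumerate}
\end{theorem}

For example, take $Z=1$, the trigonometric basis of $L^2[0,1]$ and $\varepsilon_k=1/\log\log k$ for large $k$. We obtain a gaussian process with infinitely differentiable paths such that, for infinitely many $k$, every set of $k$ principal points spans at least $k^{1/\log\log k}$ dimensions. The second statement in a) shows that this cannot happen for all large $k$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

Throughout, $\ell=\log k$, and $C$, $c$ are positive constants whose values may change from line to line.

\proofof{Lemma \ref{lem:exch}}
Delete $y_i$ and assign ${\cal D}_i$ to the principal point nearest to $y_i$. By self--consistency, the error increases by $p_id_i^2$. Hence deleting $y_i$ costs at most $p_id_i^2$.

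a) Let $y_1$ have the smallest norm. Then $d_i\le2\|y_i\|$ for $i\ge2$, and $\sum_ip_i\|y_i\|^2\le E\|V\|^2=\tr\Gamma$. So $p_id_i^2\le4\tr\Gamma/(k-1)$ for some $i$.

b) Let $G$ be standard normal in $\R^n$ and $t_1,\dots,t_k\in\R^n$. The $\ell^1$ ball of radius $x$ has volume $(2x)^n/n!$, so $P(\min_j\|G-t_j\|_1\le x)\le k(3x/n)^n$. Taking $x=nk^{-1/n}/6$, we get $E\min_j\|G-t_j\|_1\ge nk^{-1/n}/12$. Apply this, conditionally on $Z$, to the first $n$ standardized coordinates of $V$. It follows that, for some $r\le n$, the numbers $A_j=E(|V_r-y_{jr}|\,\uno_{{\cal D}_j}(V))$ satisfy
$$\sum_jA_j\ge\sqrt{\lambda_n}\,EZ\;k^{-1/n}/12.$$

Add the point $y_j+te_r$, with $t=A_j/(2p_j)$, and assign to it the part of ${\cal D}_j$ where $x_r>y_{jr}$. By self--consistency, $E((V_r-y_{jr})_+\uno_{{\cal D}_j}(V))=A_j/2$. So the error decreases by at least $tA_j-t^2p_j=A_j^2/(4p_j)$. By the Cauchy--Schwarz inequality, this is at least $(\sum_jA_j)^2/(4k)$ for some $j$.

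The presence of the new point does not raise the cost of deleting $y_i$, because $\min(a,w)-\min(b,w)\le a-b$ whenever $a\ge b$. Optimality then gives $p_id_i^2\ge(\sum_jA_j)^2/(4k)$. \fin

\proofof{Lemma \ref{lem:local}}
The domains of attraction depend only on the first $q$ coordinates, so we work in $\R^q$.

a) We have $x_rf_z=-z^2\lambda_r\,\partial f_z/\partial x_r$. The outer normal of ${\cal D}_i$ on the face shared with ${\cal D}_j$ is $(y_j-y_i)/\|y_j-y_i\|$. The divergence theorem and an integration over $z$ give
$$p_iy_{ir}=E(V_r\uno_{{\cal D}_i}(V))=\lambda_r\sum_{j\ne i}a_{ij}(y_{ir}-y_{jr}).$$
Here $a_{ij}<\infty$, because the integral of $f_z$ over a hyperplane is $O(1/z)$.

b) Let $\gamma(x)=\min_{j\ne i}\|x-y_j\|^2-\|x-y_i\|^2$, $A(x)=\langle x-y_i,e\rangle$ and $\delta_s=2sA-s^2$. Moving $y_i$ to $y_i+se$ lowers the error by the expectation of $(\gamma+\delta_s)_+-\gamma_+$, which is therefore not positive. The function
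$$R_s=(\gamma+\delta_s)_+-\gamma_+-\delta_s\uno_{{\cal D}_i}$$
is nonnegative. Self--consistency gives $E(\delta_s(V)\uno_{{\cal D}_i}(V))=-s^2p_i$. Hence $ER_s(V)\le s^2p_i$.

Near a relative interior point of the face shared with ${\cal D}_j$, the function $\gamma$ is affine and its gradient has norm $2\|y_i-y_j\|$. Use $w=\gamma/s$ as normal coordinate, so that $dx=s\,dw\,dS/(2\|y_i-y_j\|)$. As $s\downarrow0$, $R_s/s$ tends to $(w+2A)_+-w_+-2A\,\uno_{\{w>0\}}$, whose integral in $w$ is $2A^2$. Fatou's lemma yields $\int A^2\,d\nu_i\le\liminf_{s\downarrow0}ER_s(V)/s^2\le p_i$. \fin

\proofof{Lemma \ref{lem:sidak}}
Let $K=\{\xi_j\le u_j\ \forall j\}$. By the divergence theorem, $E(G\,\uno_K)=-\sum_j\beta_jv_j$ with $\beta_j\ge0$. Thus $\sum_j\beta_jE(\xi_j\uno_K)=-\|E(G\,\uno_K)\|^2$, and there is an index $i$ with $E(\xi_i\uno_K)\le0$. Write $a=u_i$, $z=2\varphi(a)$ and $K'=\{\xi_j\le u_j\ \forall j\ne i\}$. By induction, it suffices to prove that $P(K)\ge\Phi(a-z)P(K')$.

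The function $g(x)=P(K'\mid\xi_i=x)$ is log--concave, by Pr\'ekopa's theorem. Let $h(x)=be^{zx}$, with $b>0$ chosen so that $\int_{-\infty}^a(g-h)\varphi=0$. For $a\ge2$ we have $az\le0.22$ and $a-z\ge1.8$, so
\begin{equation}\label{tilt}
\varphi(a-z)\le e^{az}\varphi(a)\le z\,\Phi(a-z).
\end{equation}
Therefore $\int_{-\infty}^axh\varphi=be^{z^2/2}\{z\Phi(a-z)-\varphi(a-z)\}\ge0$, and so $\int_{-\infty}^ax(g-h)\varphi\le0$.

The set $\{g>h\}$ is an interval. Suppose that it contains a point larger than $a$. Its left endpoint $x_1$ is finite, by the choice of $b$. The function $(x-\min(x_1,a))(g-h)\varphi$ is nonnegative on $(-\infty,a)$, and its integral there is not positive. Hence $g=h$ almost everywhere on $(-\infty,a)$. Concavity of $\log(g/h)$ then forces $g\le h$ everywhere, a contradiction. So $g\le h$ on $(a,\infty)$, and
$$\frac{P(K)}{P(K')}=\frac{\int_{-\infty}^ag\varphi}{\int_{-\infty}^\infty g\varphi}\ge\frac{\int_{-\infty}^ah\varphi}{\int_{-\infty}^\infty h\varphi}=\Phi(a-z).$$
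\fin

\proofof{Lemma \ref{lem:rank}}
By (\ref{tilt}), $\bPhi(a-2\varphi(a))\le\bPhi(a)+4\varphi(a)^2$ for $a\ge2$. So Lemma \ref{lem:sidak} gives, for any levels $w_i\ge2$,
\begin{equation}\label{poisson}
P(\xi_i\le w_i\ \forall i)\ge\exp\Bigl\{-\sum_i\bPhi(w_i)-C\sum_i\varphi(w_i)^2\Bigr\}.
\end{equation}

a) Since $\varphi(a)\le2a\bPhi(a)$ for $a\ge1$, we have $\sum_i\varphi(u_i)^2\le2u\varphi(u)\Lambda$. The claim follows from (\ref{poisson}), because $\Lambda e^{-\Lambda}\le1$.

b) Let $s=u^{-2}$ and write $G=\sqrt s\,G'+\sqrt{1-s}\,G''$, with $G'$ and $G''$ independent and standard normal. Given $G'$, the levels for $\langle G'',v_i\rangle$ are
$$w_i=\frac{u_i-\sqrt s\,\langle G',v_i\rangle}{\sqrt{1-s}}.$$
We have $P(w_i<2)\le\bPhi(u(u_i-2))\le\bPhi(2u_i)\le\varphi(u)\bPhi(u_i)$. A gaussian integration gives
$$E\varphi(w_i)^2=\sqrt{\frac{1-s}{1+s}}\;\varphi(u_i)^2\,e^{su_i^2/(1+s)}\le2e\,u\varphi(u)\,\bPhi(u_i),$$
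since $a\varphi(a)e^{sa^2}$ decreases for $a\ge u$. Let $\Lambda'=\sum_i\bPhi(w_i)$. Applying (\ref{poisson}) conditionally on $G'$ and using $\Lambda\le2$, we get
$$P(\xi_i\le u_i\ \forall i)\ge E(e^{-\Lambda'})-Cu\varphi(u).$$

Put $\tau=1/(4q)$, and let $E_\tau$ denote expectation when $G'$ is $N(0,(1-\tau)I_q)$. The Kullback--Leibler divergence of this law from $N(0,I_q)$ is $\frac q2\{-\tau-\log(1-\tau)\}\le q\tau^2/2$. Since $\bPhi(b)\le\bPhi(a)e^{-(b^2-a^2)/2}$ for $b\ge a\ge0$,
$$E_\tau\Lambda'=\sum_i\bPhi\Bigl(\frac{u_i}{\sqrt{1-s\tau}}\Bigr)\le\Lambda e^{-\tau/2}\le\Lambda-\frac\tau4.$$
A change of measure and Jensen's inequality now yield
$$\log E(e^{-\Lambda'})\ge-E_\tau\Lambda'-\frac{q\tau^2}2\ge-\Lambda+\frac1{32q}.$$
The result follows, as $e^{-2}/32>1/250$. \fin

\proofof{Theorem \ref{teo:upper}}
Rescale so that $\tr\Gamma=1$. Then $q\le1/\lambda_q$, and only the bounds on $\lambda_q$ need a proof. In b), put $n=\lceil\ell\rceil$. In both parts we may assume that $q\ge n$ and $k\ge3$.

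Choose $i$ for which $|y_{iq}|$ is largest; this value is not zero. Lemma \ref{lem:local}a), with $r=q$, gives
\begin{equation}\label{degree}
\frac{p_i}{2\lambda_q}\le\sum_{j\ne i}a_{ij}=\int z^2\,d\nu_i.
\end{equation}
Fix $0<\epsilon\le1$, and define the cylinder
$$B_z=\Bigl\{x\in\R^q:\ \sum_{r\le n}(x_r-y_{ir})^2/\lambda_r<n\epsilon^2z^2\Bigr\}.$$
We cover the domain of integration in (\ref{degree}) by three regions.

\emph{The region $z\le d_i/\sqrt q$.} On the boundary of ${\cal D}_i$ we have $\|x-y_i\|\ge d_i/2$. Summing Lemma \ref{lem:local}b) over $e_1,\dots,e_q$ shows that the total mass of $\nu_i$ is at most $4qp_i/d_i^2$. So this region contributes at most $4p_i$.

\emph{The region $x\notin B_z$.} Here $z^2\le\sum_{r\le n}(x_r-y_{ir})^2/(n\epsilon^2\lambda_n)$. By Lemma \ref{lem:local}b), the contribution is at most $p_i/(\epsilon^2\lambda_n)$.

\emph{The region $z>d_i/\sqrt q$, $x\in B_z$.} Fix $z$ and pass to the standardized coordinates $x_r/(z\sqrt{\lambda_r})$. We bound the standard gaussian surface measure of $\partial{\cal D}_i\cap B_z$ by erecting prisms on the faces, as in Nazarov \cite{Na}.

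The faces whose hyperplanes lie at distance more than $4\sqrt\ell$ from the origin have total surface measure at most $k\varphi(4\sqrt\ell)\le k^{-7}$. On the part of every other face that lies in $B_z$, erect an outward prism of height $h=\epsilon/\sqrt\ell$. The prisms are disjoint, by convexity of ${\cal D}_i$. The gaussian measure of each is at least $he^{-9/2}$ times the surface measure of its base. All of them lie in a cylinder over a ball of radius $2\epsilon\sqrt n$ in $\R^n$, whose gaussian measure is at most $(4\epsilon)^n$ by the formula for the volume of a ball. So the surface measure of $\partial{\cal D}_i\cap B_z$ is at most
$$\Sigma=4e^{9/2}\sqrt\ell\,(4\epsilon)^{n-1}+k^{-7}.$$

On the face shared with ${\cal D}_j$, the measure $f_z\,dS/\|y_i-y_j\|$ equals the standard gaussian surface measure divided by $z\|\Gamma^{1/2}(y_i-y_j)\|$. This divisor is at least $z\sqrt{\lambda_q}\,d_i$. Hence the third region contributes at most
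$$\frac{\Sigma\;E(Z\,\uno_{\{Z>d_i/\sqrt q\}})}{\sqrt{\lambda_q}\,d_i}\le\frac{\Sigma\sqrt q}{\sqrt{\lambda_q}\,d_i^2}\le\frac{\Sigma}{\lambda_qd_i^2}.$$

Insert the three bounds in (\ref{degree}). Since $\epsilon^2\lambda_n\le1$, we find that
$$\Sigma\le p_id_i^2/4\quad\mbox{implies}\quad\lambda_q\ge\epsilon^2\lambda_n/20.$$

For a), take $\epsilon=k^{-1/(n-3)}$. Then $\Sigma=O(\sqrt\ell\,k^{-1-2/(n-3)})$, and the condition on $\Sigma$ holds for $k\ge k_0$ by Lemma \ref{lem:exch}b).

For b), take $4\epsilon=e^{-4}$. Then $\Sigma=O(\sqrt\ell\,k^{-4})$, while Lemma \ref{lem:exch}b), applied with its $n$ equal to one, gives $p_id_i^2\ge(EZ)^2\lambda_1k^{-3}/576$. \fin

\proofof{Theorem \ref{teo:lower}}
Constants in this proof may depend on $n$ and $\lambda_1,\dots,\lambda_n$, and $k$ is taken large. Put $T=1/\theta$, so that
\begin{equation}\label{sizes}
N\le T,\qquad T^{5+n/2}\le k^{(n+10)/(n+11)}.
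\end{equation}
Suppose that some set of $k$ principal points has a span of dimension $q<N/\ell^5$. In particular, $T\ge N>\ell^5$.

The points lie in the span of $e_1,\dots,e_{n+N}$, so they are also principal points of the projection of $V$ onto that space. Replace $V$ by this projection divided by $\sqrt\theta$. Then
$$V=ZU,\qquad U=(W,G)\in\R^n\times\R^N,$$
where $Z$, $W$ and $G$ are independent, $G$ is standard normal, $W$ is centered normal, and $E\|U\|^2\le CT$.

Call $\langle V,y\rangle-\|y\|^2/2$ the score of a point $y$. For a finite set $\cal C$, let $J({\cal C})$ be the expectation of the largest score of its points. The mean squared error of $\cal C$ is $E\|V\|^2-2J({\cal C})$. Hence, by Lemma \ref{lem:exch}a), if $\cal C$ contains the principal points and ${\cal C}'$ has at most $k+m$ points, then
\begin{equation}\label{budget}
J({\cal C}')\le J({\cal C})+CmT/k.
\end{equation}
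Let $P^*$ be the probability with density $Z^2$ with respect to $P$, and let $E^*$ be the corresponding expectation. Under $P^*$, the vector $U$ has the same law and is still independent of $Z$. If $0\in{\cal C}$, then $J({\cal C})$ is the $E^*$--expectation of the largest score divided by $Z^2$, and this normalized maximum lies between $0$ and $\|U\|^2/2$.

\vskip0.1in
\noindent\emph{Step 1: a cut in the scale of $Z$, and an enlarged set.} The intervals $[k^{6j},k^{6j+6})$, $1\le j\le\lceil T^2\rceil$, are disjoint. Choose $j$ so that $Z$ falls in the corresponding interval with $P^*$--probability at most $T^{-2}$, and put $R=k^{6j+3}$. A point $y$ will be called inner if $\|y\|\le R$. Let
$${\cal G}=\{1/k\le Z<R/k^3,\ \|W\|\le\ell\sqrt T\}.$$
Since $R/k^3\ge k^6$, we have $P^*({\cal G})\to1$. On $\cal G$, a point that is not inner has negative score unless $\|U\|>k^3/2$. Moreover,
\begin{equation}\label{outer}
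E\bigl((1+\|U\|^2)\,\uno_{\{\|U\|>k^3/2\}}\bigr)\le CT^2k^{-6}.
\end{equation}

Split the range of $Z$ in $\cal G$ into at most $CT^2\ell^2$ intervals $[z_0,z_0(1+1/\ell))$. For each interval, cover the range of $ZW$ by at most $(C\ell\sqrt T)^n$ balls of radius $z_0$. This divides $\cal G$ into $m\le C\ell^{n+2}T^{2+n/2}$ nonempty pieces. Each piece has a pair $(z_0,x_0)$ such that, on it,
$$z_0\le Z\le z_0(1+1/\ell),\qquad\|W-x_0/Z\|\le1.$$
By (\ref{sizes}), for large $k$,
\begin{equation}\label{pieces}
\ell\,m\,T^2/k\le1/T.
\end{equation}

Let $\cal C$ consist of the principal points, the origin, and the $m$ points $(x_0,0)$. The added points are inner. For $Z>0$, write the inner points of $\cal C$ as $Z(c_i,\sigma_iv_i)$, where $\sigma_i\ge0$ and $v_i\in\R^N$ is a unit vector not depending on $Z$. At most $k$ of them have $\sigma_i>0$, and the corresponding $v_i$ span at most $q$ dimensions. With $\xi_i=\langle G,v_i\rangle$, the largest normalized score of an inner point is $\|W\|^2/2+M$, where
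$$M=\max_i\bigl\{\sigma_i\xi_i-\sigma_i^2/2-\|W-c_i\|^2/2\bigr\}.$$
The added points ensure that $M\ge-1/2$ on $\cal G$.

Let $F(t)=P(M\le t\mid Z,W)$. For $t>0$, this is the conditional probability that $\xi_i\le u_i(t)$ for all $i$ with $\sigma_i>0$, where
$$u_i(t)=\frac{t+\|W-c_i\|^2/2}{\sigma_i}+\frac{\sigma_i}2\ \ge\ \sqrt{2t}.$$
Put $\Lambda(t)=\sum_{\sigma_i>0}\bPhi(u_i(t))$, so that $\Lambda(t)\le ke^{-t}$, and let $t_1=\log T\le\ell$. Lemma \ref{lem:rank}, with $u=\sqrt{2t_1}$, gives
\begin{equation}\label{gain}
F(t)\ge e^{-\Lambda(t)}+\frac{\uno_{\{1\le\Lambda(t)\le2\}}}{250\,q}-\frac{C\sqrt\ell}T\qquad\mbox{for }t\ge t_1.
\end{equation}

\vskip0.1in
\noindent\emph{Step 2: $M$ is rarely below $t_1$.} As $q<N$, there is a unit vector $e\in\R^N$ orthogonal to the second component of every point of $\cal C$. Add to $\cal C$ the $m$ points $(x_0,z_0\sqrt{2t_1+3}\;e)$.

On a given piece, put $\sigma=(z_0/Z)\sqrt{2t_1+3}$. The normalized score of the corresponding new point is at least $\|W\|^2/2+t_1+1$ as soon as
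$$\langle G,e\rangle\ge\frac{t_1+3/2}\sigma+\frac\sigma2=\sqrt{2t_1+3}\,\bigl(1+O(\ell^{-2})\bigr).$$
The variable $\langle G,e\rangle$ is independent of $(Z,W,M)$, so this event has conditional probability at least $c/(T\sqrt\ell)$. By (\ref{outer}), the new points increase $J$ by at least
$$\frac c{T\sqrt\ell}\,P^*({\cal G},\,M\le t_1)-CT^2k^{-6}.$$
From (\ref{budget}) and (\ref{pieces}) we conclude that
\begin{equation}\label{low}
E^*\bigl(F(t_1)\,\uno_{\cal G}\bigr)\le1/T.
\end{equation}

\vskip0.1in
\noindent\emph{Step 3: a random competitor.} Form ${\cal C}'$ from $\cal C$ by replacing the vectors $v_i$ of the inner points by independent uniform vectors on the unit sphere of $\R^N$. Norms of points are unchanged. Let $M'$ be the analogue of $M$. From now on, expectations also average over the new directions.

Outside $\cal G$, the replacement changes $J$ by $O(1/T)$. Indeed:
\begin{itemize}
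\item on the events $\{Z<1/k\}$, $\{R/k^3\le Z<Rk^3\}$ and $\{\|W\|>\ell\sqrt T\}$, the integrals of $\|U\|^2$ under $P^*$ are $O(T/k^2)$, $O(1/T)$ and $O(Te^{-c\ell^2})$, respectively;
\item on $\{Z\ge Rk^3\}$, no normalized score changes by more than $2\|G\|/k^3$.
\end{itemize}
Using (\ref{budget}), (\ref{outer}) and (\ref{pieces}), we get
\begin{equation}\label{compare}
E^*\bigl((M'-M)\,\uno_{\cal G}\bigr)\le C/T.
\end{equation}

In $M'$, the variable $\xi_i$ is replaced by $\|G\|\eta_i$. Here the $\eta_i$ are independent of each other and of $(Z,W,G)$, and each is distributed as one coordinate of a uniform unit vector. Let $M''$ be obtained by using $\rho\,\eta_i$ instead, where $\rho=E\|G\|$. The maximum is a convex function of $\|G\|$, so $E(M'\mid Z,W)\ge E(M''\mid Z,W)$. Also, $M''\ge-1/2$ on $\cal G$.

The density of $\eta_i$ is $\sqrt{N/(2\pi)}\,(1+O(1/N))\,(1-x^2)^{(N-3)/2}$, and $\rho^2=N+O(1)$. So the density of $\rho\,\eta_i$ is $\varphi(x)(1+O(\ell^2/N))$ for $|x|\le3\sqrt\ell$. It follows that
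$$P(\rho\,\eta_i>a)\ge(1-C\ell^2/N)\,\bPhi(a)-k^{-4}\qquad\mbox{for all }a\ge0.$$
By independence, $F''(t)=P(M''\le t\mid Z,W)$ satisfies, for $t>0$,
\begin{equation}\label{random}
F''(t)\le\exp\bigl\{-(1-C\ell^2/N)\Lambda(t)+k^{-3}\bigr\}\le e^{-\Lambda(t)}+C\ell^2/N.
\end{equation}

On $\cal G$ we have $E(M''-M\mid Z,W)=\int_{-1/2}^\infty(F-F'')\,dt$. We bound the integrand on three ranges.
\begin{itemize}
\item For $t>3\ell$, it is at least $-\Lambda(t)\ge-ke^{-t}$.
\item For $t<t_1$, it is at least $-F''(t_1)\ge-F(t_1)-C\ell^2/N$, by (\ref{random}) and (\ref{gain}).
\item For $t_1\le t\le3\ell$, it is at least $\uno_{\{1\le\Lambda(t)\le2\}}/(250q)-C\ell^2/N$, by the same two inequalities.
\end{itemize}
Let $L$ be the length of the set $\{t\in[t_1,3\ell]:1\le\Lambda(t)\le2\}$, which depends on $(Z,W)$. Together with (\ref{low}) and (\ref{compare}), these bounds give
\begin{equation}\label{almost}
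\frac{E^*(L\,\uno_{\cal G})}{250\,q}\le\frac{C\ell^3}N.
\end{equation}

\vskip0.1in
\noindent\emph{Step 4: a lower bound for $L$.} By (\ref{low}), the event ${\cal G}\cap\{F(t_1)\le1/10\}$ has $P^*$--probability at least $1/2$. On this event (\ref{gain}) implies that $\Lambda(t_1)>2$, while $\Lambda(3\ell)\le k^{-2}$. So the decreasing function $\Lambda$ crosses the whole of $[1,2]$ inside $[t_1,3\ell]$.

We have $1/\sigma_i\le u_i(t)/t\le u_i(t)$ for $t\ge t_1$, and $a\varphi(a)\le(a^2+1)\bPhi(a)$ for $a>0$. Separating the terms with $u_i(t)>3\sqrt\ell$, we obtain
$$\Bigl|\frac{d\Lambda}{dt}\Bigr|=\sum_i\frac{\varphi(u_i(t))}{\sigma_i}\le(9\ell+1)\Lambda(t)+k^{-3}.$$
Hence $L\ge c/\ell$ on the event in question, and (\ref{almost}) gives $q\ge cN/\ell^4$. For large $k$ this contradicts $q<N/\ell^5$. \fin

\proofof{Corollary \ref{cor:exp}}
The upper bound follows from Theorem \ref{teo:upper}a), since $\tr\Gamma$ is bounded over the class. For the lower bound, apply Theorem \ref{teo:lower} with $\theta=k^{-2/(n+11)}$, $N=\lfloor1/\theta\rfloor$ and $\lambda_r=0$ for $r>n+N$. \fin

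\proofof{Theorem \ref{teo:fixed}}
a) The first statement follows from Theorem \ref{teo:upper}a), as $n$ is arbitrary. For the second, let $A\ge\max(2,1/c_0)$ be an integer, and suppose that $q_k^+\ge A\lceil\log k\rceil$ for all large $k$. Theorem \ref{teo:upper}b) then gives $An\,\lambda_{An}\ge n\lambda_n>0$ for all large $n$. This is impossible, because $r\lambda_r\to0$ for a nonincreasing summable sequence.

b) Start with $\lambda_1=1$. At stage $m=2,3,\dots$, suppose that $\lambda_1,\dots,\lambda_n$ have been chosen. For an integer $k$ to be specified, put
$$\theta=k^{-2/(n+11)},\qquad N=\lfloor\theta^{-1/m}\rfloor,\qquad\lambda_{n+1}=\dots=\lambda_{n+N}=\theta.$$
Since $N$ grows as a fixed power of $k$ and $\varepsilon_k\to0$, we can choose $k=k_m\ge m$ so large that Theorem \ref{teo:lower} applies and
$$\theta<\lambda_n,\qquad N\ge n,\qquad N\theta\le2^{-m},\qquad N/\ell^5\ge k^{\varepsilon_k}.$$
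The resulting sequence is positive, nonincreasing and summable. The indices filled at stage $m$ satisfy $r\le2N$, so $\lambda_r\le(r/2)^{-m}$ for them. This gives the stated decay. The conclusion of Theorem \ref{teo:lower} does not depend on the later eigenvalues, so $q_k^-\ge k^{\varepsilon_k}$ for every $k=k_m$.

c) We first check that, for fixed $k$, the number $q_k^-$ is a lower semicontinuous function of $\lambda\in{\cal S}\setminus\{0\}$. Let $\lambda^{(j)}\to\lambda$. The corresponding elements, built from the same $Z$ and the same standard normal coordinates, converge in $L^2$. Hence their minimal errors converge.

For each $j$, choose principal points whose span has the smallest dimension. After rotations inside the eigenspaces, they lie in the span of $e_1,\dots,e_{k-1}$. Any subsequence has a further subsequence along which each of the $k$ points either converges or tends to infinity. By Fatou's lemma, the finite limits have error at most $D(k)$ for the limiting element. Since $D(k)<D(k-1)$, all $k$ points converge, and their limits are principal points. The dimension of a span cannot increase in the limit, which proves the claim.

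Consequently, the set
$$O_m=\{\lambda\in{\cal S}\setminus\{0\}:\ q_k^-\ge k^{\varepsilon_k}\mbox{ for some }k\ge m\}$$
is open for each $m\ge2$. It is also dense. Indeed, any element of $\cal S$ can be approximated by a sequence $\lambda_1\ge\dots\ge\lambda_n>0$ followed by zeros. Replace the first $N=\lfloor\theta^{-1/2}\rfloor$ zeros by $\theta=k^{-2/(n+11)}$. The $\ell^1$ norm of this change tends to zero as $k\to\infty$, and by Theorem \ref{teo:lower} the new sequence lies in $O_m$ for large $k$.

The sets $\{\lambda:\lambda_m>0\}$ are open and dense as well. Baire's theorem, applied to these two families, completes the proof. \fin

\end{document}
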